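# Gaussian linear systems with random sparse solutions – $\ell_1$ has the best large deviation rates among fixed convex objectives for continuous amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic computed the exponential rates at which $\ell_1$ minimization fails above its phase transition, and succeeds below it, on Gaussian under-determined systems. We show that neither rate can be improved by changing the convex objective.

The unknown vector has a uniformly random support of proportional size, uniformly random signs, and i.i.d. magnitudes with a bounded density and a finite mean. The objective is any function with closed convex sublevel sets that is chosen independently of the matrix and the vector. It need not be separable, symmetric or efficiently computable, and it may be tuned to the law of the magnitudes.

Let $I$ be the rate of $\ell_1$. Above the transition, every such objective fails with probability at least $e^{nI-o(n)}$. Below the transition, it succeeds with probability at most $Cn^6e^{nI}$. The same rates bound any list of $e^{o(n)}$ objectives, even when one correct answer counts as a success. We prove the corresponding results for nonnegative vectors as well.

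**Index Terms: linear systems; sparse solutions; convex objectives; large deviations; converse bounds.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix, and let $x\in\mathbb R^n$ have $k$ nonzero entries. The standard way to find $x$ from $y=Ax$ is the case $f=\|\cdot\|_1$ of
$$\min f(x')\quad\text{subject to}\quad Ax'=y. \tag{1}$$
We say that $f$ *recovers* $x$ if $f(x+w)>f(x)$ for every nonzero $w\in\ker A$. Throughout, $A$ has i.i.d. standard normal entries, $m=\lfloor\alpha n\rfloor$ and $k=\lfloor\beta n\rfloor$, with $0<\beta<\alpha<1$ fixed.

The $\ell_1$ norm passes from failure to success at a threshold $\alpha_w=\alpha_w(\beta)$. The threshold was found through polytope geometry in [7, 8] and through Gaussian comparison in [11, 12]. Stojnic [13] then determined the probability of the exceptional outcome on either side. It is $e^{nI+o(n)}$ for an explicit function $I=I(\alpha,\beta)\le0$. We ask whether another convex objective can make failure exponentially rarer above $\alpha_w$, or success exponentially more frequent below it.

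An objective could be built around one known vector, so we take $x$ random and independent of $A$. Write $x=a\circ c$, an entrywise product. The *pattern* $c$ is uniform on the set $\mathcal P$ of vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries. The amplitudes $a_j>0$ are i.i.d. with law $\mu$ and independent of $c$. We assume that **$\mu$ has a bounded density and a finite mean**. Gaussian nonzero entries are an example.

Call $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *admissible* if its sublevel sets are closed and convex. This includes every lower semicontinuous convex function, together with any closed convex constraints. A *list* $\mathcal F$ is a finite nonempty set of admissible functions. It may depend on $n,m,k,\mu$, but not on $A$ or $x$. Let $P_{cor}(\mathcal F)$ be the probability that at least one member recovers $x$, and let $P_{err}(\mathcal F)=1-P_{cor}(\mathcal F)$. We prove
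$$\begin{aligned}
P_{err}(\mathcal F)&\ge e^{nI-o(n)} &&\text{if }\alpha>\alpha_w\text{ and }|\mathcal F|=e^{o(n)},\\
P_{cor}(\mathcal F)&\le Cn^6\,|\mathcal F|\,e^{nI} &&\text{if }\alpha<\alpha_w.
\end{aligned} \tag{2}$$
Thus the rate function of [13] is optimal over the whole class (1). Since lists are allowed, (2) also covers any rule that inspects $(A,y)$ and then selects one of subexponentially many objectives.

The second bound is the less expected one. Below the threshold, an objective can afford to abandon almost all patterns and specialize to an exponentially small family. It might use unequal weights, guessed signs, or the convex hull of a code of supports. By (2), no such specialization gains in the exponent.

The closest earlier converse is due to Celentano and Montanari [6]. They bound from below the limiting estimation error of convex penalties that satisfy a width condition. Tan, Yang and Rush [15] study such limits for right-rotationally invariant matrices. These results concern typical behavior and do not give the probabilities of rare outcomes. Traonmilin, Gribonval and Vaiter [16] show that $\ell_1$ is optimal among coercive continuous convex functions for criteria based on restricted isometry. For criteria based on the size of descent cones, they report an exact result for weighted $\ell_1$ norms with $n=3$, $k=1$, and leave the general case open. What is new here is the exact optimal exponent in each tail.

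Section 2 recalls the rate function and collects the geometric tools. Section 3 treats the upper and lower tails. Section 4 treats nonnegative vectors.

## 2 Phase transitions and the $\ell_1$ rate function

We write $g$ for a standard normal variable, $\gamma$ for its density, and $Q(t)=P(g>t)$. The letter $h$ denotes a standard normal vector, and $\|\cdot\|$ is the Euclidean norm. Constants $C$ never depend on $n$ or on the objective, and $n$ is always large.

The function $G(t)=tQ(t)/\gamma(t)=\int_0^\infty e^{-r-r^2/(2t^2)}dr$ increases from $0$ to $1$ on $(0,\infty)$. Let $\nu,s>0$ be the unique solutions of
$$2(1-\alpha)\gamma(\nu)=\alpha\nu\,(1-2Q(\nu)),\qquad G(s)=1-\beta/\alpha. \tag{3}$$
Set $A_0=\nu/s$, $M=2\gamma(\nu)/(\alpha\nu)$ and
$$I(\alpha,\beta)=\alpha\log A_0+(1-\beta)\log\big((1-\beta)M\big)+\beta\log\frac{\gamma(\nu)}{A_0\gamma(s)}. \tag{4}$$
This function is continuous.

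**Theorem 1** ([13], the $\ell_1$ rates). *Let $\mathcal F=\{\|\cdot\|_1\}$. If $\alpha>\alpha_w$, then $n^{-1}\log P_{err}(\mathcal F)\to I(\alpha,\beta)$. If $\alpha<\alpha_w$, then $n^{-1}\log P_{cor}(\mathcal F)\to I(\alpha,\beta)$.*

In [13], (4) is expressed through parameters $\beta_w,\beta_0$, related to ours by $\operatorname{erf}(\nu/\sqrt2)=\frac{1-\alpha}{1-\beta_w}$ and $\operatorname{erf}(s/\sqrt2)=\frac{1-\alpha}{1-\beta_0}$. Here $\beta_w=1-1/M$ is the critical sparsity for the given $\alpha$, so $\alpha<\alpha_w$ is equivalent to $\beta>\beta_w$.

### 2.1 Properties of the rate function

By (3), $G(\nu)=1-\beta_w/\alpha$. Hence $A_0>1$ exactly when $\alpha<\alpha_w$. For $\kappa>-1/2$, define
$$\psi_1(\kappa,\lambda)=Ee^{-\kappa(|g|-\lambda)_+^2},\qquad \psi_2(\kappa,\lambda)=Ee^{-\kappa(g-\lambda)^2}.$$
When $\kappa=(A_0^2-1)/2$ we omit the first argument. Completing the square gives
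$$\psi_2(\lambda)=A_0^{-1}e^{-\kappa\lambda^2/A_0^2},\qquad \gamma(t)e^{-\kappa(t-\lambda)^2}=\psi_2(\lambda)\,A_0\gamma\big(A_0(t-\lambda)+\lambda/A_0\big). \tag{5}$$
Consequently $\psi_1(\lambda)=1-2Q(\lambda)+2\psi_2(\lambda)Q(\lambda/A_0)$ for $\lambda\ge0$.

Put $\zeta=E(g-s)_+/s$. By (3), $\zeta=\beta\gamma(s)/(\alpha s)$ and $1-2Q(\nu)=(1-\alpha)M$. Also $\psi_2(\nu)=\gamma(\nu)/(A_0\gamma(s))$, so $2\psi_2(\nu)Q(s)=(\alpha-\beta)M$. Therefore
$$\psi_1(\nu)=(1-\beta)M,\qquad 2\zeta\psi_2(\nu)=\beta M,\qquad e^{I}=A_0^\alpha\,\psi_1(\nu)^{1-\beta}\psi_2(\nu)^\beta. \tag{6}$$

### 2.2 High-dimensional geometry

For a closed convex cone $\Gamma\subset\mathbb R^d$, let $\Gamma^\circ$ be its polar and $\Pi_\Gamma$ the projection onto it. Then
$$\|\Pi_\Gamma w\|=\operatorname{dist}(w,\Gamma^\circ)=\max\{\langle v,w\rangle:v\in\Gamma,\ \|v\|\le1\}.$$
Let $V_\Gamma\in\{0,\dots,d\}$ be the random variable whose probabilities are the conic intrinsic volumes of $\Gamma$. Its law does not depend on the ambient space.

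**Theorem 2** ([1, Section 5] and [10, Sections 2–4]).

1. *$V_{\Gamma^\circ}$ has the law of $d-V_\Gamma$.*
2. *$\|\Pi_\Gamma h\|^2$ is distributed as a chi-square variable with $V_\Gamma$ degrees of freedom. In particular, $Ee^{\eta V_\Gamma}=Ee^{\xi\|\Pi_\Gamma h\|^2}$ for $\xi=(1-e^{-2\eta})/2$.*
3. *If $L$ is a uniformly random subspace of codimension $j$, where $0<j<d$, then $P(V_\Gamma\ge j+1)\le P(\Gamma\cap L\ne\{0\})\le P(V_\Gamma\ge j)$.*
4. *$Ee^{V_\Gamma}\le e^{4EV_\Gamma}$.*

We also need a tilted form of the variance bound in [10, Theorem 4.5]. For $\eta\ge0$, let $P_\eta$ be the law of $V_\Gamma$ reweighted by $e^{\eta V_\Gamma}$. Reweight the law of $h$ by $e^{\xi\|\Pi_\Gamma h\|^2}$. By part 2, $X=\|\Pi_\Gamma h\|^2$ is then distributed as $e^{2\eta}\chi^2_V$ with $V\sim P_\eta$.

The new density of $h$ is proportional to $\exp(-e^{-2\eta}\|h\|^2/2-\xi\operatorname{dist}^2(h,\Gamma))$, and the squared distance is convex. The Brascamp–Lieb inequality [5] gives $\operatorname{Var}X\le e^{2\eta}E\|\nabla X\|^2=4e^{2\eta}EX$. Since $\operatorname{Var}X\ge e^{4\eta}\operatorname{Var}_\eta V$ and $EX\le e^{2\eta}d$, we obtain
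$$\operatorname{Var}_\eta V_\Gamma\le4d\qquad(\eta\ge0). \tag{7}$$

### 2.3 Normal cones of an admissible objective

For admissible $f$, define the closed convex cone
$$N_f(x)=\{v:\langle v,x'-x\rangle\le0\text{ whenever }f(x')\le f(x)\}.$$
We use two facts about it.

**Recovery gives a certificate.** Append a row to $A$ to get a matrix $A^+$ of rank $m+1$. Then
$$f\text{ recovers }x\quad\Longrightarrow\quad N_f(x)\cap\operatorname{row}(A^+)\ne\{0\}. \tag{8}$$
To see this, let $\Gamma$ be the convex cone generated by $\{x'-x:f(x')\le f(x)\}$. Recovery means that $\Gamma\cap\ker A=\{0\}$. Hence the convex cone $A^+\Gamma$ omits the last standard basis vector of $\mathbb R^{m+1}$, and so it lies in a half-space $\{\langle p,\cdot\rangle\le0\}$ with $p\ne0$. The vector $(A^+)^Tp$ proves (8).

**Almost every point is regular.** Call $x$, with support $S$, *regular* if there is a unit vector $u\in\mathbb R^S$ with
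$$v_S=\|v_S\|\,u\qquad\text{for all }v\in N_f(x). \tag{9}$$
If $x$ is not regular, the projection of $N_f(x)$ to $\mathbb R^S$ contains distinct unit vectors $u,u'$. A rational vector $e\in\mathbb R^S$ close to $u-u'$ satisfies $\langle u,e\rangle>0>\langle u',e\rangle$. It follows that $f(x+te)>f(x)$ for all $t\ne0$.

For fixed $e$, the points with this last property form a Borel set, since convexity of the sublevel sets lets us test only rational $t$. This set meets each line parallel to $e$ at most once, so it is null in $\mathbb R^S$. Consequently, for almost every $a$, all the points $a\circ c$ with $c\ne0$ are regular.

## 3 Large deviations

### 3.1 Upper tail

Let $\alpha>\alpha_w$. We first show that $\ell_1$ fails with a margin at essentially its full failure rate. We then show that, given such a failure and after a small fraction of the equations is removed, any other objective succeeds only with exponentially small probability.

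#### 3.1.1 Failures of $\ell_1$ with a margin

Let $c^0$ have ones in its first $k$ positions and zeros elsewhere. Put
$$\Delta(w)=\sum_{i\le k}w_i+\sum_{j>k}|w_j|,\qquad D=\{w:\Delta(w)\le0\}.$$
The $\ell_1$ norm fails on the pattern $c^0$ exactly when $\ker A\cap D\ne\{0\}$. For large $K$, let
$$W_K=\{w:\|w\|_\infty\le K,\ \Delta(w)\le-n/K\},$$
and let $D_K$ be the cone it generates. This cone is closed and convex.

Fix $\delta,\tau>0$ with $\alpha+2\tau<1$. Write $m'=\lfloor(\alpha+\tau)n\rfloor$ and $I'=I(\alpha+2\tau,\beta)$. We will find $K$ such that a uniformly random $m'$-dimensional subspace $L_0$ satisfies
$$P(L_0^\perp\cap W_K\ne\emptyset)\ge\tfrac12e^{n(I'-\delta)}. \tag{10}$$

For $\eta\ge0$ and $\xi=(1-e^{-2\eta})/2$, set
$$\Lambda(\eta)=\min_{\lambda\ge0}\big[(1-\beta)\log\psi_1(-\xi,\lambda)+\beta\log\psi_2(-\xi,\lambda)\big].$$
The set $\{\lambda\}^k\times[-\lambda,\lambda]^{n-k}$ lies in $D^\circ$. By Theorem 2(2), $Ee^{\eta V_D}\le Ce^{n\Lambda(\eta)}$. Theorem 2(3), Markov's inequality and Theorem 1 now give
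$$\Lambda(\eta)-\eta(\alpha+2\tau)\ge I'\qquad(\eta\ge0). \tag{11}$$

Next we bound $\Lambda_{K,n}(\eta)=n^{-1}\log Ee^{\eta V_{D_K}}$ from below. Fix $\eta>0$. The expression defining $\Lambda(\eta)$ has negative derivative at $\lambda=0$ and tends to infinity, so its minimizer $\lambda$ is a stationary point. Define
$$\bar w_i=h_i-\lambda\quad(i\le k),\qquad \bar w_j=\operatorname{sign}(h_j)(|h_j|-\lambda)_+\quad(j>k).$$
Let $\tilde P$ be the law of $h$ reweighted by $e^{\xi\|\bar w\|^2}$. It is a product law with Gaussian tails, and its normalizing constant is $e^{n\Lambda(\eta)+O(1)}$. Stationarity says that $\beta\tilde E\bar w_1+(1-\beta)\tilde E|\bar w_n|=0$. Hence $\Delta(\bar w)/n\to0$ in $\tilde P$-probability. We also have the identity $\langle h,\bar w\rangle=\|\bar w\|^2+\lambda\Delta(\bar w)$.

Given $\varepsilon\in(0,1)$, subtract $\varepsilon$ from the first $k$ entries of $\bar w$, and then clip all entries to $[-K,K]$. Call the result $w$. For all large $K$, the law of large numbers shows that $w\in W_K$ and $\|w-\bar w\|^2\le2\varepsilon^2n$, with $\tilde P$-probability tending to one. Therefore, again with probability tending to one,
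$$\|\Pi_{D_K}h\|^2\ge2\langle h,w\rangle-\|w\|^2\ge\|\bar w\|^2-C\varepsilon n,$$
where $C$ does not depend on $K$ or $\varepsilon$. Undoing the reweighting gives
$$\liminf_{K\to\infty}\ \liminf_{n\to\infty}\Lambda_{K,n}(\eta)\ge\Lambda(\eta).$$

Let $\eta_0=2(\delta-I')/\tau$. The function $\Lambda_{K,n}(\eta)-\eta(\alpha+2\tau)$ is $1$-Lipschitz. Applying the last bound and (11) on a finite grid, we find $K$ such that, for large $n$,
$$\Lambda_{K,n}(\eta)\ge I'-\delta+\eta(\alpha+2\tau)\qquad(0\le\eta\le\eta_0). \tag{12}$$

Write $V=V_{D_K}$. By convexity, $E_{\eta_0}V\ge n\Lambda_{K,n}(\eta_0)/\eta_0\ge(\alpha+3\tau/2)n$. If $EV\ge m'+1+3\sqrt n$, then (7) and Chebyshev's inequality give $P(V\ge m'+1)\ge5/9$. Otherwise some $\eta\in[0,\eta_0]$ has $E_\eta V=m'+1+3\sqrt n$. In that case (7) and (12) give
$$P(V\ge m'+1)\ge\tfrac59\,e^{n\Lambda_{K,n}(\eta)-\eta(m'+1+6\sqrt n)}\ge\tfrac59e^{n(I'-\delta)}.$$
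In both cases, Theorem 2(3) yields (10).

#### 3.1.2 Descent directions of a general objective

We now show that a bounded descent direction of $\ell_1$ is almost a descent direction of any admissible $f$. Fix $K$, $\varepsilon\in(0,1)$, and $w\in D$ with $\|w\|_\infty\le K$. Let $\pi$ be a uniformly random signed permutation, put $x=a\circ\pi c^0$, and write $N=N_f(x)$. We bound $\|\Pi_N\pi w\|$. All exponential rates below depend only on $\beta,\mu,K,\varepsilon$.

**Independent coordinates.** Round the entries of $w$ to multiples of $\varepsilon$, the first $k$ downward and the others toward zero. This keeps $w$ in $D$ and moves it by at most $\varepsilon\sqrt n$. Replace $K$ by $K+1$. The pairs $(c_i^0,w_i)$ now take at most $J$ values, where $J$ does not depend on $n$.

Draw $n$ of these pairs with replacement, multiply each by an independent uniform sign, and call the results $(c_j,\omega_j)$. With probability at least $(n+1)^{-J}$, each value is drawn exactly as often as it occurs, since this is the most likely vector of counts. Conditionally on that event, $(c,\omega)$ has the law of $(\pi c^0,\pi w)$. It therefore suffices to prove an exponential bound for $\|\Pi_N\omega\|$ with $x=a\circ c$.

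**Random marks.** Define $b,b'\ge0$ by
$$kb=-\sum_{i\le k}w_i=\sum_{j>k}(|w_j|+2b').$$
This is possible because $\Delta(w)\le0$. Both $b$ and $|w_j|+2b'$ are at most $K/(1-\beta)$.

Choose $0<a_-<a_+$ with $\mu([a_-,a_+])\ge1-\varepsilon^2/(2K^2)$. Call $j$ *active* if $a_j\in[a_-,a_+]$, and put $\theta=(1-\beta)a_-/K$. Given $(a,c,\omega)$, assign independent marks $\sigma_j\in\{0,\pm1\}$ as follows.

- If $j$ is active and $c_j\ne0$, then $\sigma_j=c_j$ with probability $\theta b/a_j$.
- If $j$ is active and $c_j=0$, then $\sigma_j=\pm1$ with probability $\theta((\pm\omega_j)_++b')/a_j$.
- In all remaining cases, $\sigma_j=0$.

For active $j$ and either sign $e$,
$$P(\sigma_j=e,\ c_j=e\mid a)=\frac{\theta kb}{2na_j}=P(\sigma_j=e,\ c_j=0\mid a).$$
Let $Z$ consist of $a$, $\sigma$ and the values $c_j$ with $\sigma_j=0$. Given $Z$, the marked coordinates $x_j$ are independent and uniform on $\{0,\sigma_ja_j\}$. The other coordinates are known. Put $\bar x=E[x\mid Z]$.

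**The conditional mean.** Fix $Z$ and $t>0$. Let $\mathcal B$ be the finite set of possible $x$ with $\|\Pi_{N_f(x)}(\bar x-x)\|\ge t$. If it is nonempty, let $x^*$ maximize $f$ on $\mathcal B$. Choose a unit vector $v\in N_f(x^*)$ with $\langle v,\bar x-x^*\rangle\ge t$.

Every $x\in\mathcal B$ has $\langle v,x-x^*\rangle\le0$, and hence $\langle v,x-\bar x\rangle\le-t$. Hoeffding's inequality gives
$$P\big(\|\Pi_N(\bar x-x)\|\ge t\big)\le e^{-2t^2/a_+^2}. \tag{13}$$
This step is in the spirit of Talagrand's convex hull concentration [14].

**From $\bar x-x$ to $\omega$.** Define $\hat\omega_j$ to be $\omega_j$ at active positions outside the support, $-bc_j$ at active positions in the support, and $0$ at inactive positions. Given $(a,c,\omega)$, the entries of $\bar x-x$ are independent and bounded by $a_+/2$, and their mean is $\theta\hat\omega/2$.

Suppose that a unit vector $v\in N$ has $\langle v,\hat\omega\rangle\ge2\varepsilon\sqrt n$. By Chebyshev's inequality, $\langle v,\bar x-x\rangle\ge\theta\varepsilon\sqrt n/2$ with conditional probability at least $1/2$. So (13) implies
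$$P\big(\|\Pi_N\hat\omega\|\ge2\varepsilon\sqrt n\big)\le2e^{-\theta^2\varepsilon^2n/(2a_+^2)}.$$

Finally, write $\omega-\hat\omega=d+d'$, where $d_j=(\omega_j+bc_j)\mathbf 1_{c_j\ne0}$. The vector $d'$ is supported on the inactive positions and has entries bounded by $K$. Thus $\|d'\|\le\varepsilon\sqrt n$, except with exponentially small probability.

Given $(a,c)$, the entries of $d$ are independent, centered and bounded by $2K$. Almost surely $x$ is regular, and then (9) gives $\|\Pi_Nd\|\le|\langle u,d\rangle|$, with $u$ determined by $x$. By Hoeffding's inequality, this is also at most $\varepsilon\sqrt n$, except with exponentially small probability.

Including the rounding, the total is $5\varepsilon\sqrt n$. Renaming $\varepsilon$, we have proved the following.

**Theorem 3.** *For all $K,\varepsilon>0$ there are $r>0$ and $n_0$, depending only on $\beta,\mu,K,\varepsilon$, such that for $n\ge n_0$, every admissible $f$, and every $w\in D$ with $\|w\|_\infty\le K$,*
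$$P\big(\|\Pi_{N_f(a\circ\pi c^0)}\,\pi w\|>\varepsilon\sqrt n\big)\le e^{-rn}.$$

#### 3.1.3 Failure of the whole list

Extend $A$ by independent Gaussian rows to $m'$ rows, and let $L'$ be the resulting row space. Write $x=a\circ\pi c^0$. The subspace $L_0=\pi^{-1}L'$ is uniform and independent of $(\pi,a)$. Condition on an $L_0$ in the event of (10), and fix $w\in L_0^\perp\cap W_K$. For admissible $f$, let $\Gamma_f=N_f(x)\cap L'$.

Put $\varepsilon_0=\sqrt{\tau/40}$. Let $\tilde h$ be $h$ with its entries clipped to $[-B,B]$, where $B$ is chosen so that $E\|h-\tilde h\|^2\le\varepsilon_0^2n/4$. The margin in $W_K$ ensures that
$$w_h=w+\tilde h/(KB)\in D,\qquad\|w_h\|_\infty\le K+1.$$
Every vector of $\Gamma_f$ is orthogonal to $\pi w$. Hence
$$\|\Pi_{\Gamma_f}\pi h\|\le KB\,\|\Pi_{N_f(x)}\pi w_h\|+\|h-\tilde h\|.$$

Apply Theorem 3 to each $w_h$ with $\varepsilon=\varepsilon_0/(KB)$. By Fubini's theorem and Markov's inequality, there is a set of $(\pi,a)$ of probability at most $4e^{-rn}$ outside which the first term exceeds $\varepsilon_0\sqrt n$ with $h$-probability at most $1/4$. The second term also exceeds $\varepsilon_0\sqrt n$ with probability at most $1/4$.

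Outside the exceptional set, $\|\Pi_{\Gamma_f}\pi h\|$ therefore has a median at most $2\varepsilon_0\sqrt n$. Its variance is at most $1$ by the Gaussian Poincaré inequality. Thus $EV_{\Gamma_f}\le5\varepsilon_0^2n=\tau n/8$.

Given $(\pi,a,L_0)$, the span of the first $m+1$ rows is a uniform subspace of $L'$, with codimension at least $\tau n-2$. By (8) and Theorem 2(3)–(4),
$$P(f\text{ recovers }x\mid L_0)\le4e^{-rn}+e^{2-\tau n/2}. \tag{14}$$

**Theorem 4** (upper tail). *In the model of Section 1, let $\alpha>\alpha_w$. For every $\delta>0$ there is $r_0>0$ such that, for all large $n$, every list with $|\mathcal F|\le e^{r_0n}$ satisfies*
$$P_{err}(\mathcal F)\ge e^{n(I(\alpha,\beta)-\delta)}.$$

*Proof.* Take $r_0=\min(r,\tau/2)/2$. By (14) and a union bound, all members fail with conditional probability at least $1/2$ on the event of (10). Hence $P_{err}(\mathcal F)\ge\frac14e^{n(I'-\delta)}$. By continuity, we may choose $\tau$ with $I'\ge I-\delta$. Replacing $\delta$ by $\delta/3$ finishes the proof. ∎

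### 3.2 Lower tail

Let $\alpha<\alpha_w$, so that $\kappa=(A_0^2-1)/2$ is positive. For a set $\Omega$, write
$$\Phi(\Omega)=Ee^{-\kappa\operatorname{dist}^2(h,\Omega)},\qquad\Phi(\emptyset)=0.$$
By (8), Theorem 2(1)–(3) and Markov's inequality,
$$P(f\text{ recovers }x\mid x)\le P\big(V_{N_f(x)^\circ}\le m+1\big)\le A_0^{m+1}\,\Phi(N_f(x)). \tag{15}$$

We fix the amplitudes $a$ and sum (15) over all patterns. The idea is a packing argument. Each pattern is assigned sets that overlap only polynomially often on average. We then construct a product measure under which the masses of these sets bound the right side of (15).

#### 3.2.1 Counting records

Order $\mathcal P$ by nondecreasing $f(a\circ c)$, breaking ties arbitrarily, and write $c'\prec c$ for this order. For $T\subset\{1,\dots,n\}$ and $c\in\mathcal P$ with $c_T=0$, let
$$R_T(c)=\{v\in\mathbb R^{T^c}:\langle v,a\circ(c'-c)\rangle\le0\text{ for all }c'\prec c\text{ with }c'_T=0\}.$$
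Clearly $N_f(a\circ c)\subset R_\emptyset(c)$. If $c_i\ne0$, then $c_i(c_i'-c_i)\le0$ for every $c'$. Therefore **$R_T(c)$ is preserved when $c_iv_i$ is increased at any position $i$ of the support**.

Let $\rho$ be a bounded nonnegative function on $\mathbb R$ with positive finite mass $\|\rho\|_1$ and a finite first absolute moment. Write $\rho(R)$ for the mass of $R$ under the corresponding product measure. Put $H(a)=(\sum_ja_j)(\sum_ja_j^{-1})\ge n^2$. Then
$$\sum_{c\in\mathcal P:\ c_T=0}\rho(R_T(c))\le C_\rho\,H(a)\,\|\rho\|_1^{\,n-|T|}. \tag{16}$$
This is a form of the bound on the expected number of Pareto optima due to Beier and Vöcking [3] and Beier, Röglin and Vöcking [2]. We include a proof.

Normalize $\rho$, and give $v$ i.i.d. entries with this density. The left side of (16) is the expected number of records in the ordered sequence $\langle v,a\circ c\rangle$, $c_T=0$. Almost surely there are no ties. Each record $c$ after the first differs from the preceding record at some position $i$. Say the preceding record has entry $p$ there, and $c_i=q\ne p$.

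Fix $(i,p,q)$ and all $v_j$ with $j\ne i$. Put $Y(c)=\sum_{j\ne i}v_ja_jc_j$. Let $U_p(c)$ and $U_q(c)$ be the maxima of $Y$ over earlier patterns whose $i$-th entry is $p$ and $q$, respectively. If $c$ is a record of the stated kind, the preceding record is the best earlier pattern. Hence
$$U_q(c)+qa_iv_i\le U_p(c)+pa_iv_i\le Y(c)+qa_iv_i.$$

Unless $c$ is the first pattern with $c_i=q$, this confines $v_i$ to a fixed interval of length at most $(Y(c)-U_q(c))_+/a_i$. The numerators are the increments of a running maximum, so they sum to at most $2\sum_ja_j|v_j|$. The expected number of records of kind $(i,p,q)$ is thus at most
$$1+2\|\rho\|_\infty\,E|v_i|\ a_i^{-1}\sum_ja_j.$$
Summing over $i$ and the six pairs $(p,q)$, and adding one for the first record, proves (16).

#### 3.2.2 Bounding $\Phi$ by coordinate projections

The next estimate is a weighted analogue of the bound of Betke and McMullen [4] on intrinsic volumes in terms of coordinate projections. Define
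$$\varphi(\lambda)=2\kappa\,E\big[(g-\lambda)_+e^{-\kappa(g-\lambda)^2}\big].$$
For an interval $[p,q]$, we have $\partial_q\Phi([p,q])=\varphi(q)$ and $\partial_p\Phi([p,q])=-\varphi(-p)$. Also $\Phi(\{p\})=\psi_2(p)\le A_0^{-1}$. Growing an interval $\Omega$ from its point nearest the origin gives
$$\Phi(\Omega)\le A_0^{-1}+\int_\Omega\varphi(|v|)\,dv.$$

Let $F:\mathbb R\to[0,1]$ be log-concave. Its superlevel sets are intervals, and for every $v$,
$$F(v)e^{-\kappa(g-v)^2}\le\int_0^{\sup F}e^{-\kappa\operatorname{dist}^2(g,\{F>r\})}dr.$$
It follows that
$$E\sup_vF(v)e^{-\kappa(g-v)^2}\le A_0^{-1}\sup F+\int F(v)\varphi(|v|)\,dv. \tag{17}$$

For log-concave $F:\mathbb R^d\to[0,1]$, induction on $d$ gives
$$E\sup_vF(v)e^{-\kappa\|h-v\|^2}\le\sum_{T\subset\{1,\dots,d\}}A_0^{-|T|}\int\sup_{v_T}F(v)\prod_{j\notin T}\varphi(|v_j|)\,dv_j. \tag{18}$$
For the inductive step, write $v=(v_1,v')$ and $h=(h_1,h')$. For fixed $h'$, the function $v_1\mapsto\sup_{v'}F(v_1,v')e^{-\kappa\|h'-v'\|^2}$ is log-concave, so (17) applies to it. Then apply the inductive hypothesis to the log-concave functions $\sup_{v_1}F(v_1,\cdot)$ and $F(v_1,\cdot)$.

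When $F$ is the indicator of a convex set $\Omega$, (18) bounds $\Phi(\Omega)$ by the weighted volumes of the coordinate projections of $\Omega$.

#### 3.2.3 Selecting $\rho$

With $\zeta$ as in Section 2.1, choose
$$\rho(v)=\max\{\varphi(|v|),\,-\zeta\psi_2'(|v|)\}.$$
This function is even and bounded, has Gaussian tails, and satisfies
$$\rho(v)\ge\varphi(|v|),\qquad\int_t^\infty\rho\ge\zeta\psi_2(t)\quad(t\ge0). \tag{19}$$
By (5), for $\lambda>0$,
$$\frac{\varphi(\lambda)}{-\psi_2'(\lambda)}=\frac{E(g-\lambda/A_0)_+}{\lambda/A_0}.$$
This ratio is decreasing and equals $\zeta$ at $\lambda=\nu$. So the first term in the definition of $\rho$ is the larger one exactly when $|v|\le\nu$. Since $\psi_1'=2\varphi$ and $\psi_1(0)=A_0^{-1}$, (6) gives
$$A_0^{-1}+\|\rho\|_1=\psi_1(\nu)+2\zeta\psi_2(\nu)=M. \tag{20}$$

#### 3.2.4 Summing over the patterns

Suppose that all the points $a\circ c$, $c\in\mathcal P$, are regular. Fix $c$, with support $S$, normal cone $N=N_f(a\circ c)$, and unit vector $u$ as in (9). For $t\ge0$, define the convex set
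$$\Omega_t=\{v'\in\mathbb R^{S^c}:((tc_i|u_i|)_{i\in S},\,v')\in R_\emptyset(c)\}.$$
If $v\in N$ and $\|v_S\|\le t$, then $v_{S^c}\in\Omega_t$, by the monotonicity of $R_\emptyset(c)$. Splitting $N$ according to $\|v_S\|$ gives
$$\Phi(N)\le\sum_{l\ge1}\Big(E\sup_{(l-1)/n\le t\le l/n}e^{-\kappa\|h_S-tu\|^2}\Big)\,\Phi(\Omega_{l/n}).$$

Put $\kappa'=\kappa/A_0^2<1/2$. In the expectation, the directions orthogonal to $u$ contribute $A_0^{-(k-1)}$. In the direction $u$, (5) writes the integrand as $\psi_2(t)$ times a normal density whose center moves by less than $1/n$. The supremum of these densities has integral at most $2$. So the expectation is at most $2A_0^{-k}e^{-\kappa'(l-1)^2/n^2}$.

The terms with $l>n^2$ sum to at most $Ce^{-\kappa'n^2}$. For $l\le n^2$, replacing $l-1$ by $l$ costs a factor of at most $e$. Since $\prod_{i\in S}\psi_2(t|u_i|)=A_0^{-k}e^{-\kappa't^2}$, we get
$$\Phi(N)\le6n^2X(c)+Ce^{-\kappa'n^2},\qquad X(c):=\sup_{t\ge0}\ \Phi(\Omega_t)\prod_{i\in S}\psi_2(t|u_i|). \tag{21}$$

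Let $T\subset S^c$. Consider the vectors $v\in\mathbb R^{T^c}$ such that $c_iv_i\ge t|u_i|$ on $S$ and $v_{S^c\setminus T}$ lies in the projection of $\Omega_t$. All of them belong to $R_T(c)$. Applying (18) to $\Omega_t$, and then (19), gives
$$\zeta^kX(c)\le\sum_{T\subset S^c}A_0^{-|T|}\rho(R_T(c)).$$
Now sum over $c$, exchange the two sums, and use (16) and (20):
$$\zeta^k\sum_{c\in\mathcal P}X(c)\le CH(a)\sum_TA_0^{-|T|}\|\rho\|_1^{\,n-|T|}=CH(a)M^n. \tag{22}$$

Finally, $|\mathcal P|=2^k\binom nk$. By (6) and Stirling's formula,
$$\frac{A_0^{m+1}M^n}{\zeta^k|\mathcal P|}=\frac{A_0^{m+1}\psi_1(\nu)^{n-k}\psi_2(\nu)^k}{\binom nk\beta^k(1-\beta)^{n-k}}\le C\sqrt n\,e^{nI}. \tag{23}$$

**Theorem 5** (lower tail). *Let $\beta<\alpha<\alpha_w$. For every admissible $f$ and Lebesgue-almost every $a\in(0,\infty)^n$,*
$$P(f\text{ recovers }a\circ c)\le C(\alpha,\beta)\,n^{5/2}H(a)\,e^{nI(\alpha,\beta)},$$
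*where the probability is over $A$ and $c$. If the amplitudes are i.i.d. with a bounded density and a finite mean, then every list satisfies*
$$P_{cor}(\mathcal F)\le C(\alpha,\beta,\mu)\,n^6\,|\mathcal F|\,e^{nI(\alpha,\beta)}.$$

*Proof.* The first bound follows from (15) and (21)–(23). For the second, put $a_*=e^{n(I-1)}$. The bounded density gives $P(\min_ja_j<a_*)\le Ce^{nI}$ and $E[a_1^{-1};a_1\ge a_*]\le Cn$. With the finite mean, this yields $E[H(a);\min_ja_j\ge a_*]\le Cn^3$. Average the first bound over $a$ and sum over $\mathcal F$. ∎

### 3.3 The optimal rates

Theorems 1, 4 and 5 together give the main result.

**Theorem 6** (optimal rates for convex objectives). *In the model of Section 1, let $s_n\ge1$ satisfy $\log s_n=o(n)$. If $\alpha>\alpha_w$, then*
$$\lim_{n\to\infty}\frac1n\log\inf_{|\mathcal F|\le s_n}P_{err}(\mathcal F)=I(\alpha,\beta).$$
*If $\alpha<\alpha_w$, then*
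$$\lim_{n\to\infty}\frac1n\log\sup_{|\mathcal F|\le s_n}P_{cor}(\mathcal F)=I(\alpha,\beta).$$
*Both rates are attained by the $\ell_1$ norm alone.*

Three features of the model cannot simply be removed.

**The list must be subexponential.** Consider $\ell_1$ minimization under the constraint $x'_T=0$, for all $T$ of size $\lfloor\varepsilon n\rfloor$. For any $r>0$, this list has at most $e^{rn}$ members once $\varepsilon$ is small. Some $T$ misses the support. The known formula $\alpha_w=\min_\lambda[\beta(1+\lambda^2)+(1-\beta)E(|g|-\lambda)_+^2]$ (see [1]) applies to that member with $1-\beta-\varepsilon$ in place of $1-\beta$. The threshold therefore drops.

**The objective must not depend on $A$.** Otherwise, let $f$ be the norm whose unit ball is the convex hull of the $k$-sparse vectors $z$ with $\|Az\|=1$. Suppose $Ax'=y$ and $f(x')\le f(x)$. Since $f(x)\le\|y\|$, the vector $x'/\|y\|$ is an average of such vectors $z$. Strict convexity of the Euclidean ball forces $Az=y/\|y\|$ for each of them. As $k<m$, the $k$-sparse solution is almost surely unique, so $x'=x$. This norm has failure probability zero.

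**The amplitudes need some continuity.** If they all equal $1$, adding the constraint $\|x'\|_\infty\le1$ lowers the threshold [9].

## 4 Large deviations – nonnegative vectors

Now let $c$ be uniform on the vectors in $\{0,1\}^n$ with $k$ ones. The benchmark objective is $\|x'\|_1$ under the constraint $x'\ge0$, with threshold $\alpha_w^+$.

Keep $s$ and $\zeta$ as before. Redefine $\nu$ and $M$ by
$$(1-\alpha)\gamma(\nu)=\alpha\nu(1-Q(\nu)),\qquad M=\gamma(\nu)/(\alpha\nu),$$
and let $I^+$ be given by (4), again with $A_0=\nu/s$. By [13], Theorem 1 holds for the benchmark with $\alpha_w^+$ and $I^+$.

Replace $\psi_1$ by $\psi_1^+(\kappa,\lambda)=Ee^{-\kappa(g-\lambda)_+^2}$. The calculation of Section 2.1 shows that $A_0>1$ exactly when $\alpha<\alpha_w^+$, and that
$$\psi_1^+(\nu)=(1-\beta)M,\qquad\zeta\psi_2(\nu)=\beta M,\qquad e^{I^+}=A_0^\alpha\,\psi_1^+(\nu)^{1-\beta}\psi_2(\nu)^\beta. \tag{24}$$

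### 4.1 Upper tail – nonnegative vectors

Let $\pi$ be an unsigned permutation. The descent cone is now
$$D^+=\Big\{w:\sum_iw_i\le0,\ w_j\ge0\text{ for }j>k\Big\}.$$
Its polar contains $\{\lambda\}^k\times(-\infty,\lambda]^{n-k}$, which gives (11) with $\psi_1^+$. For the failures with a margin, use
$$W_K^+=\Big\{w:\|w\|_\infty\le K,\ \sum_iw_i=0,\ w_j\ge1/K\text{ for }j>k\Big\}.$$
To *balance* a vector will mean to add a common constant to its first $k$ entries so that its sum becomes zero. The three steps of Section 3.1 change as follows.

In Section 3.1.1, take $\bar w_j=(h_j-\lambda)_+$ for $j>k$. Stationarity gives $n^{-1}\sum_i\bar w_i\to0$, and $\langle h,\bar w\rangle=\|\bar w\|^2+\lambda\sum_i\bar w_i$. To form $w$, clip $\bar w$ to $[-K/2,K/2]$, add $1/K$ to the last $n-k$ entries, and balance. The balancing constant has a limit in probability, and this limit tends to zero as $K\to\infty$. So for large $K$ we again have $w\in W_K^+$ and $\|w-\bar w\|^2\le2\varepsilon^2n$, with probability tending to one. This proves (10) for $W_K^+$.

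In Section 3.1.2, assume that $w$ is bounded, has sum zero, and is nonnegative outside the support. Round it as before and then balance. It moves by $O(\varepsilon\sqrt n)$ and takes a bounded number of values. Now $\sum_{j>k}w_j=kb$, so $b'=0$. Draw the pairs without random signs and use the same marking rule. Both probabilities in the marking identity become $\theta kb/(na_j)$. The rest is unchanged, so Theorem 3 holds for these vectors.

In Section 3.1.3, balance $\tilde h$ after clipping. The correction has bounded entries and expected squared norm $O(1)$. A slightly larger $B$ therefore still gives $E\|h-\tilde h\|^2\le\varepsilon_0^2n/4$. The vector $w_h$ is bounded, has sum zero, and is nonnegative outside the support. Thus (14) holds.

### 4.2 Lower tail – nonnegative vectors

The sets $R_\emptyset(c)$ are now also preserved when an entry outside the support is decreased. Hence the indicator of $\Omega_t$ is nonincreasing in each variable.

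The superlevel sets of a nonincreasing function on $\mathbb R$ are left half-lines (possibly empty or all of $\mathbb R$), and $\Phi((-\infty,q])=\psi_1^+(q)=\int_{-\infty}^q\varphi$. For such functions, the right side of (17) can be replaced by $\int F\varphi$. The same induction gives
$$\Phi(\Omega_t)\le\int_{\Omega_t}\prod_j\varphi(v_j)\,dv_j.$$

Choose $\rho(v)=\max\{\varphi(v),-\zeta\psi_2'(v)\}$ on $\mathbb R$. It equals $\varphi$ for $v\le\nu$ and $-\zeta\psi_2'$ for $v\ge\nu$. By (24), its mass is $\psi_1^+(\nu)+\zeta\psi_2(\nu)=M$. We obtain $\zeta^kX(c)\le\rho(R_\emptyset(c))$, and (16) with $T=\emptyset$ gives (22). There are $\binom nk$ patterns, so (24) gives (23) with $I^+$.

The proofs of Theorems 4 and 5 now apply, and we obtain the following.

**Theorem 7** (optimal rates for nonnegative vectors). *Let the support be uniformly random, and let the nonzero entries be positive and i.i.d. with a bounded density and a finite mean. Then Theorems 4, 5 and 6 hold with $\alpha_w^+$ and $I^+$ in place of $\alpha_w$ and $I$. The optimal rates are attained by nonnegative $\ell_1$ minimization.*

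## 5 Conclusion

The rate functions of [13] were derived for two particular linear programs. For Gaussian matrices and the random sparse vectors considered here, they are also the best rates available to any fixed convex objective, and to any subexponential list of such objectives. Above the transition, failures of $\ell_1$ with a margin defeat the whole list. Below it, a packing inequality limits the total success probability over all patterns.

Some questions remain open. Theorem 5 shows that a list needs at least $e^{n|I|}/(Cn^6)$ members to succeed with probability $1/2$ below the transition, but it does not determine the smallest sufficient size. We also do not know whether the $o(n)$ loss in the upper tail can be reduced to $O(\log n)$. The optimal convex rates for general amplitude laws with atoms are not settled by our argument.
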